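\documentclass[a4paper,preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pd}{\mathcal{P}_d}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}

\begin{document}
\begin{frontmatter}

\title{An Eckart--Young Theorem for Matrix Polynomials\\ with a Logarithmic Increase in Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The singular values of a constant matrix determine its distance to every lower rank. We ask how much of this survives for a matrix polynomial $A$ of degree $d$, when the approximation must also have degree at most $d$. Let $\tau_r$ be the root mean square, over the unit circle, of the error in the best rank $r$ approximation of $A(z)$. This is a lower bound for the Frobenius distance from $A$ to rank $r$. We prove that, for all $\varepsilon,\delta\in(0,1/2]$, some matrix polynomial of degree at most $d$ and rank $O(\varepsilon^{-3}r\log(1/\delta))$ lies within $(1+\varepsilon)\tau_r+\delta\norm{A}$ of $A$. The implied constant is absolute, and for fixed $\varepsilon$ the order $r\log(1/\delta)$ is best possible for this inequality. The proof is a randomized algorithm which needs no initial guess and meets the bound in expectation. It uses singular value decompositions, semidefinite programs and spectral factorizations of polynomial size. It follows that the distance to rank $r$ itself obeys the same power law bounds as $\tau_r$, with constants independent of size and degree. A second algorithm, with a polylogarithmic increase in rank and a constant factor in the error, has arithmetic cost nearly linear in $d$.
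\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear systems, filter banks and differential-algebraic equations are all described by matrix polynomials, and their coefficients are seldom known exactly. The rank of such a matrix polynomial is then almost always full. What matters is the smallest rank that can be reached by a perturbation of a given size.

For a constant matrix the theorem of \citet{EY36} answers this completely. The Singular Value Decomposition (SVD) gives the distance to each lower rank, together with a matrix at that distance. \citet{GHL17} point out that matrix polynomials lack such a rank revealing tool, and approach the problem by local optimization. Their iteration must be started close to a solution, and it does not indicate how the result compares with the global minimum.

In this paper we give a global answer, at the price of a controlled increase in rank. Let $A=\sum_{l=0}^d A_lz^l$ be an $m\times n$ matrix polynomial, with Frobenius norm $\norm{A}^2=\sum_l\norm{A_l}_F^2$. Write $\dist_r(A)$ for its distance to the matrix polynomials of degree at most $d$ and rank at most $r$. Applying the Eckart--Young theorem at each point of the unit circle gives
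\[
 \dist_r(A)\ \ge\ \tau_r(A):=\Big(\frac1{2\pi}\int_0^{2\pi}\sum_{j>r}\sigma_j\big(A(e^{i\theta})\big)^2\,d\theta\Big)^{1/2}.
\]
The function which attains this bound is in general not a polynomial, and discarding its unwanted Fourier coefficients destroys its low rank. Our main result is that the bound is nevertheless almost attained. For every $A$ and all $\varepsilon,\delta\in(0,1/2]$ there is a matrix polynomial $B$ with
\begin{equation}\label{eq:intro}
\begin{gathered}
 \deg B\le d,\qquad \rank B\le C\varepsilon^{-3}\,r\log(1/\delta),\\
 \norm{A-B}\le(1+\varepsilon)\,\tau_r(A)+\delta\norm{A}.
\end{gathered}
\end{equation}
The constant $C$ is absolute, so the rank does not grow with $m$, $n$ or $d$. We assume no genericity, no gap between singular values, and no bound on the residual. One may think of $\delta$ as the precision of the input. We also show that the term $\delta\norm{A}$ cannot be dropped, and that the order $r\log(1/\delta)$ is necessary even if $1+\varepsilon$ is replaced by an arbitrarily large constant.

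The proof is a randomized algorithm whose expected error satisfies \eqref{eq:intro}. Its output is thus compared with the global optimum at rank $r$. We deduce that the singular values on the circle determine the numerical rank to within a logarithmic factor, allowing a factor of two in the tolerance. We also deduce a statement with no increase in rank: if $\tau_r(A)\le(r+1)^{-\alpha}$ for all $r\ge0$, then $\dist_r(A)\le C_\alpha(r+1)^{-\alpha}$.

These results concern matrix polynomials of high degree and target ranks well below the dimensions. They do not address the nearest singular matrix polynomial. We constrain only the degree of the whole matrix, and not the degrees of individual entries.

\subsection{Previous research}

The distance from a pencil to the singular pencils was studied by \citet{BHM98}, who give several upper and lower bounds. For general degree and rank, \citet{GHL17} prove that minimizers exist, bound the distance to singularity from below by a singular value of a block Toeplitz embedding, and develop a Newton iteration. Other methods for the distance to singularity use differential equations \citep{GLM17,GG23}, structured perturbation theory \citep{DB23} or Riemannian optimization \citep{DNN24}; see the survey of \citet{NP26}. The closest work to ours in scope is that of \citet{DDDG26}, who treat every rank and degree by alternating least squares. These are local methods. We know of no earlier upper bound comparable to \eqref{eq:intro}.

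Truncating the SVD at every point of the circle is the basis of dynamic principal component analysis \citep[Chapter~9]{Bri81}, where two-sided infinite series are allowed. Truncating at $d+1$ roots of unity and interpolating gives the approximation of \citet{KM11}. This has degree at most $d$, but its rank as a matrix polynomial can be $(d+1)r$. Our theorem replaces the factor $d+1$ by one that depends only on the accuracy. A guarantee of the same shape as \eqref{eq:intro}, for the different problem of approximating positive semidefinite Toeplitz matrices, was obtained by \citet{KLMMS23}.

Several of our tools have a history. The link between causal filtering and the logarithm of a spectral density goes back to \citet{YJ55}. Lemma~\ref{lem:filter} rests on a simultaneous approximation in two Schatten norms, of the kind established by \citet{KLW92} and \citet{Pis92}; we prove the case we need directly. Correction on a small set by a bounded analytic multiplier is a standard device, used for example by \citet{Bou84}. Compression by a random matrix is familiar from randomized linear algebra \citep{HMT11}.

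\subsection{Outline}

Section~\ref{sec:prelim} states the main theorem and the known facts that we use. We then construct low rank approximations that satisfy only part of the degree constraint. The one in Section~\ref{sec:laurent} contains powers of $z$ on both sides of $[0,d]$, but only $O(d)$ of them. The one in Section~\ref{sec:onesided} contains no negative powers, but has large degree. In Section~\ref{sec:algorithm} the second is used to cancel the unwanted terms of the first, which proves the main theorem. Section~\ref{sec:sharp} gives the matching lower bound and the consequences for numerical rank.

\section{Preliminaries and the Main Problem}\label{sec:prelim}

The letter $C$ denotes an absolute constant which may change from line to line. For a constant matrix $M$, let $|M|_p$ be the $\ell^p$ norm of its singular values. Thus $|M|=|M|_2$ is the Frobenius norm and $|M|_\infty$ is the spectral norm. We write $[M]_r$ for the SVD of $M$ truncated to rank at most $r$.

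Integrals without limits are over the unit circle $\TT$ with normalized arc length. For a matrix function $F=\sum_lF_lz^l$ on $\TT$ put
\[
 \norm{F}^2=\int|F|^2=\sum_l|F_l|^2,\qquad \norm{F}_\infty=\operatorname*{ess\,sup}_{\TT}|F|_\infty .
\]
The \emph{frequencies} of $F$ are the $l$ with $F_l\ne0$. The space $H^\infty$ consists of the bounded functions without negative frequencies, which extend analytically to the unit disc. Pointwise statements on $\TT$ hold almost everywhere. The rank of a Laurent matrix polynomial is its rank over $\CC(z)$, which is the largest rank of its values on $\TT$. Let $\Pd$ be the space of complex $m\times n$ matrix polynomials of degree at most $d$, and put $D=d+1$.

\begin{definition}
For $A\in\Pd$ and $r\ge0$, let
\[
 \dist_r(A)=\min_{B\in\Pd,\ \rank B\le r}\norm{A-B},\qquad
 \tau_r(A)^2=\int\big|A(z)-[A(z)]_r\big|^2 .
\]
\end{definition}

The Eckart--Young theorem, applied pointwise, gives $\tau_r(A)\le\dist_r(A)$ and
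\begin{equation}\label{eq:shift}
 \tau_{r+s}(A-B)\le\tau_r(A)\qquad\text{whenever }\rank B\le s .
\end{equation}

\begin{problem}[Main Problem]
Given $A\in\Pd$ and $r$, find $B\in\Pd$ of rank as small as possible whose distance from $A$ is at most $(1+\varepsilon)\tau_r(A)$, up to an additive error $2^{-k}\norm{A}$.
\end{problem}

Our algorithms are stated in exact arithmetic, with SVDs, semidefinite programs and spectral factorizations as subroutines. We do not analyze rounding errors.

\begin{theorem}[Eckart--Young for Matrix Polynomials]\label{thm:main}
Let $A\in\Pd$, let $r,k\ge1$ be integers and let $0<\varepsilon\le1$. A randomized algorithm computes $B\in\Pd$, real if $A$ is real, such that $\rank B\le C\varepsilon^{-3}kr$ always and
\[
 \EE\norm{A-B}\le(1+\varepsilon)\,\tau_r(A)+2^{-k}\norm{A}.
\]
It uses $O(D)$ SVDs of $m\times n$ matrices, four semidefinite programs and four spectral factorizations. Their sizes, and the number of remaining operations, are polynomial in $m,n,d,r,k$ and $1/\varepsilon$.
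\end{theorem}

In particular some $B$ satisfies the error bound itself, which gives \eqref{eq:intro}. The proof uses four known results.

\begin{fact}[Spectral factorization; \citealp{WM57,RR85}]\label{fact:spectral}
If $W$ is a bounded Hermitian matrix function on $\TT$ with $W\succeq cI$ for some $c>0$, then $W=K^*K$ with $K,K^{-1}\in H^\infty$. If $W$ has frequencies in $[-L,L]$, then $K$ is a polynomial of degree at most $L$.
\end{fact}

Let $P_-$ be the projection onto the negative frequencies. For $|w|<1$ let $e_w(z)=(1-|w|^2)^{1/2}/(1-\bar wz)$, so that $|e_w|^2$ is the Poisson kernel at $w$.

\begin{fact}[{\citealp{Bon84}; \citealp[Theorem~1.1]{Tre12}}]\label{fact:hankel}
Let $\Phi$ be a bounded function on $\TT$ with values in a separable Hilbert space. If $\norm{P_-(e_w\Phi)}\le b$ for all $|w|<1$, then $\norm{P_-(a\Phi)}\le2\sqrt e\,b\,\norm{a}$ for every scalar $a\in H^\infty$.
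\end{fact}

A \emph{sign matrix} $\Omega\in\RR^{m\times s}$ has entries $\pm1/\sqrt s$. A random sign matrix is chosen uniformly from these.

\begin{fact}[{\citealp{KL17}; \citealp[Section~9.2]{Ver18}}]\label{fact:cov}
Let $Q$ be a real matrix with $m$ columns, $|Q|_\infty\le1$ and $|Q|^2\le R$. For a random sign matrix $\Omega\in\RR^{m\times s}$ and $u\ge1$, with probability at least $1-2e^{-u}$,
\[
 |Q(I-\Omega\Omega^T)Q^T|_\infty\le C\Big(\sqrt{\frac{R+u}s}+\frac{R+u}s\Big).
\]
\end{fact}

\begin{fact}[{\citealp{Bou86}; \citealp[Chapter~5]{HNVW16}}]\label{fact:riesz}
For $1<p<\infty$, the projection $P_-$ is bounded in the norm $(\int|F|_p^2)^{1/2}$ by a constant depending only on $p$.
\end{fact}

By \emph{$N$ random nodes} we mean the points $z_j=\zeta e^{2\pi ij/N}$, $0\le j<N$, with $\zeta$ uniform on $\TT$. Each node is uniformly distributed. If $N\ge D$ and $A\in\Pd$, then $\frac1N\sum_j|A(z_j)|^2=\norm{A}^2$ for every $\zeta$. Hence the polynomial $Y\in\Pd$ which interpolates $[A(z_j)]_r$ at $D$ random nodes satisfies
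\begin{equation}\label{eq:interp}
 \EE\norm{A-Y}^2=\tau_r(A)^2,\qquad \norm{Y}\le\norm{A},\qquad \rank Y\le Dr .
\end{equation}
For the last assertion, Lagrange's formula writes $Y$ as a polynomial matrix with $Dr$ columns times a constant matrix.

\begin{lemma}\label{lem:schur}
Let $N\ge D$ and $x\ge1/D$, and suppose that $0\le g(e^{i\theta})\le D\min(1,x^2/\theta^2)$ for $|\theta|\le\pi$. For every $\zeta$ and all $a_j\ge0$,
\[
 \int\Big(\frac1N\sum_ja_j\,g(z/z_j)\Big)^2\le C(Dx)^2\,\frac1N\sum_ja_j^2 .
\]
\end{lemma}

\begin{proof}
Both $\int g$ and $\frac1N\sum_jg(z/z_j)$ are at most $CDx$. By the Cauchy--Schwarz inequality the integrand is at most $CDx\cdot\frac1N\sum_ja_j^2g(z/z_j)$. Now integrate.
\end{proof}

\section{Approximation by Laurent Polynomials}\label{sec:laurent}

The rank in \eqref{eq:interp} is large because every node receives its own $r$ columns. If the interpolating kernels are well localized, then distant nodes can share columns. In this section and the next, $q\ge2$ is an even integer.

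\begin{lemma}\label{lem:laurent}
Given $A\in\Pd$ and $r\ge1$, at most $10D$ SVDs suffice to construct a random product $B^0=UV$ with inner dimension at most $40qr$, where $U$ has frequencies in $[-3D,3D]$ and $V$ has frequencies in $[-D,D]$, such that
\[
 \big(\EE\norm{A-B^0}^2\big)^{1/2}\le\sqrt2\,\tau_r(A)+C2^{-q/2}\norm{A}.
\]
\end{lemma}

\begin{proof}
If $D<4q$ use \eqref{eq:interp}. Otherwise put $h=\lfloor D/q\rfloor$, $x=2\pi q/D$ and
\[
 \psi(z)=\Big(\frac1{2h+1}\sum_{|l|\le h}z^l\Big)^q,\qquad \phi(z)=\psi(z)\sum_{|l|\le2D}z^l .
\]
On $\TT$ we have $0\le\psi\le1$ and $|\phi|\le5D\psi$. The coefficients of $\psi$ are non-negative, sum to $1$, and vanish outside $[-D,D]$. The constant one is the largest, so $\int\psi\ge1/(3D)$. The coefficients of $\phi$ lie in $[0,1]$, equal $1$ on $[-D,D]$, and vanish outside $[-3D,3D]$. Since $2h+1\ge D/q$,
\begin{equation}\label{eq:decay}
 \psi(e^{i\theta})\le\Big(\frac{\pi}{(2h+1)|\theta|}\Big)^q\le2^{-q}\,\frac{x^2}{\theta^2}\qquad(x\le|\theta|\le\pi).
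\end{equation}

Let $P=\lfloor D/(4q)\rfloor$, so that $\pi/P\ge2x$. Let $\chi$ be the convolution of $\psi/\!\int\psi$ with the indicator of the arc $|\theta|\le\pi/P$. Then $\chi\ge0$, its frequencies lie in $[-D,D]$, and its rotations by the $P$th roots of unity sum to $1$. For $|\theta|\le x$, the number $1-\chi(e^{i\theta})$ is at most the mass of $\psi/\!\int\psi$ outside $[-x,x]$, which by \eqref{eq:decay} is at most $6q2^{-q}$. Using \eqref{eq:decay} again for $|\theta|\ge x$, we obtain
\begin{equation}\label{eq:cross}
 |\phi|\,(1-\chi)\le30q2^{-q}\,D\min(1,x^2/\theta^2)\qquad(|\theta|\le\pi).
\end{equation}

Take $N=40qP$ random nodes, noting that $5D\le N\le10D$. Write $[A(z_j)]_r=U_jV_j$ with inner dimension $r$, $|U_j|\le|A(z_j)|$ and $|V_j|_\infty\le1$. For each residue class $c$ modulo $40q$ define
\[
 U^{(c)}(z)=\frac1N\sum_{j\equiv c}\phi(z/z_j)U_j,\qquad V^{(c)}(z)=\sum_{j\equiv c}\chi(z/z_j)V_j,
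\]
and let $B^0=\sum_cU^{(c)}V^{(c)}$. This product has the required shape. The nodes in one class are a rotation of the $P$th roots of unity, so $V^{(c)}(z)$ is a convex combination of contractions. Writing $V^{(j)}$ for the function attached to the class of $j$, we get
\[
 |V^{(j)}(z)-V_j|_\infty\le2\big(1-\chi(z/z_j)\big).
\]

Since $N>3D+d$, we have $A(z)=\frac1N\sum_j\phi(z/z_j)A(z_j)$. With $R_j=A(z_j)-[A(z_j)]_r$ it follows that
\[
 A-B^0=\frac1N\sum_j\phi(z/z_j)R_j+\frac1N\sum_j\phi(z/z_j)\,U_j\big(V_j-V^{(j)}(z)\big).
\]
The $l$th coefficient of the first sum is $\phi_l\cdot\frac1N\sum_jz_j^{-l}R_j$. The interval $[-3D,3D]$ meets each residue class modulo $N$ at most twice. By the discrete Parseval identity, the squared norm of this sum is therefore at most $\frac2N\sum_j|R_j|^2$, whose expectation is $2\tau_r(A)^2$. By \eqref{eq:cross} and Lemma~\ref{lem:schur}, the second sum has norm at most $Cq^22^{-q}\norm{A}\le C2^{-q/2}\norm{A}$.
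\end{proof}

\section{One-Sided Approximation}\label{sec:onesided}

We now seek an approximation with no negative frequencies. The first step is to find $H\in H^\infty$ with $HA\approx A$, whose values have the same norms, up to constants, as an orthogonal projection of rank $R$. For $R>0$ we measure this by
\[
 \nu_R(M)=\max\big(|M|_\infty,\ |M|/\sqrt R\big).
\]
A bound on $\nu_R(H)$ is a convex condition. The second step converts it into a bound on rank.

\subsection{An Analytic Filter}

\begin{lemma}\label{lem:filter}
Let $R>0$, and let $S$ be a bounded matrix function with $\log\det(I+SS^*)\le R$ on $\TT$. Then there is a square matrix function $H\in H^\infty$ such that $\nu_R(H)\le9$ and $\nu_R((I-H)S)\le9$ on $\TT$.
\end{lemma}

\begin{proof}
Write $\nu=\nu_R$, and let $S$ have $m$ rows. By Fact~\ref{fact:spectral}, $(I+SS^*)^{-1}=G^*G$ with $G,G^{-1}\in H^\infty$. As $\sigma^2/(1+\sigma^2)\le\log(1+\sigma^2)$, we have
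\begin{equation}\label{eq:G}
 \norm{G}_\infty\le1,\qquad\nu(I-G^*G)\le1,\qquad\nu(GS)\le1 .
\end{equation}
It suffices to find $Z\in H^\infty$ with $\nu(Z-G^*)\le8$ on $\TT$. Indeed, $\norm{Z}_\infty\le9$ in that case, and $H=I-ZG$ satisfies
\[
 H=(I-G^*G)-(Z-G^*)G,\qquad (I-H)S=Z\cdot GS ,
\]
so both claims follow from \eqref{eq:G}.

Let $\nu'$ be the norm dual to $\nu$ under the pairing $\tr(XY)$. We will show that
\begin{equation}\label{eq:dual}
 \Big|\int\tr(G^*f)\Big|\le8\int\nu'(f)
\end{equation}
for every $m\times m$ matrix polynomial $f$ with $f(0)=0$. By the Hahn--Banach theorem, the same functional is then represented by a function $X$ with $\nu(X)\le8$. The difference $Z=G^*-X$ has no negative frequencies, as required.

We begin with an estimate for $G$ inside the disc. The function $\log|\det G|^2$ is bounded and harmonic, so it is at least $-R$ at every $|w|<1$. The inequality $1-y\le-\log y$, applied to the squared singular values of $G(w)$, gives $m-|G(w)|^2\le R$. Therefore
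\begin{equation}\label{eq:osc}
 \int|G-G(w)|^2\,|e_w|^2=\int|G|^2|e_w|^2-|G(w)|^2\le R .
\end{equation}

Now fix $f$ and $\eta>0$. On $\TT$ define
\[
 \lambda=\nu'(f)/R+\eta,\qquad\Lambda=(f^*f+\lambda^2I)^{1/2},\qquad\beta=\tr(\Lambda^{-1}f^*f).
\]
The matrix $\Lambda^{-1}f^*$ is a contraction with squared Frobenius norm at most $\beta/\lambda$. Hence
\[
 \beta\le\nu'(f)\,\nu(\Lambda^{-1}f^*)\le R\lambda\max\Big(1,\sqrt{\beta/(R\lambda)}\Big),
\]
which forces $\beta\le R\lambda$. Since $\sqrt{\sigma^2+\lambda^2}-\lambda\le\sigma^2/\sqrt{\sigma^2+\lambda^2}$, we also have $\tr(\Lambda-\lambda I)\le R\lambda$.

Use Fact~\ref{fact:spectral} to write $\lambda=|a|^2$ and $\Lambda/\lambda=K^*K$, with $a$ scalar and $a^{\pm1},K^{\pm1}\in H^\infty$. Then $K^*K-I$ is positive semidefinite with trace at most $R$. The function $g=f(aK)^{-1}$ has only positive frequencies, and $|g|^2=\beta\le R\lambda$. Thus
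\begin{equation}\label{eq:pair}
 \Big|\int\tr(G^*f)\Big|=\Big|\int\tr(aKG^*g)\Big|\le\norm{P_-(aKG^*)}\,\Big(R\int\lambda\Big)^{1/2}.
\end{equation}
The function $e_wKG(w)^*$ is analytic, and $|G-G(w)|_\infty\le2$. So by \eqref{eq:osc},
\begin{align*}
 \norm{P_-(e_wKG^*)}^2&\le\int\big|K(G-G(w))^*\big|^2|e_w|^2\\
 &\le\int\Big(|G-G(w)|^2+4\tr(K^*K-I)\Big)|e_w|^2\le5R .
\end{align*}
Fact~\ref{fact:hankel} gives $\norm{P_-(aKG^*)}\le2\sqrt{5eR}\,(\int\lambda)^{1/2}$. As $2\sqrt{5e}<8$, the right side of \eqref{eq:pair} is at most $8R\int\lambda$. Letting $\eta\to0$ proves \eqref{eq:dual}.
\end{proof}

\begin{corollary}\label{cor:filter}
Let $A\in\Pd$, $r\ge1$ and $R=4qr$. There is $H\in H^\infty$ with $\nu_R(H)\le9$ on $\TT$ and
\[
 \norm{(I-H)A}\le18\big(\tau_r(A)+2^{-q}\norm{A}\big).
\]
\end{corollary}

\begin{proof}
Assume $A\ne0$. Define a scalar function $b\ge0$ on $\TT$ by $qr\,b^2=|A-[A]_r|^2+4^{-q}|A|^2$, and let $S=A/b$. Then $|S|^2\le qr4^q$. By concavity of the logarithm, the $r$ largest singular values of $S$ contribute at most $r\log(1+q4^q)\le3qr$ to $\log\det(I+SS^*)$. The others contribute at most the sum of their squares, which is at most $qr$. Lemma~\ref{lem:filter} gives $H$ with $|(I-H)A|\le9\sqrt R\,b$ on $\TT$. Square and integrate.
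\end{proof}

\subsection{From a Filter to Low Rank}

A random compression of $H$ to rank $O(R)$ has only constant accuracy. A Neumann series removes this error, provided that it is small on the whole circle. To handle the rare points where it is not, we apply Lemma~\ref{lem:filter} a second time, now to a matrix indexed by the probability space. This is what keeps the rank independent of the degree.

\begin{lemma}\label{lem:sketch}
There is an absolute constant $C_0$ with the following property. Let $R\ge1$, $s=\lceil C_0R\rceil$ and $A\in\Pd$, and let $H\in H^\infty$ satisfy $\nu_R(H)\le10$ on $\TT$. To each sign matrix $\Omega\in\RR^{m\times s}$ one can assign $X_\Omega\in H^\infty$, with $\norm{X_\Omega}_\infty\le200\sqrt m$, so that
\[
 \EE\norm{A-X_\Omega\,\Omega^THA}\le C\norm{(I-H)A}+Ce^{-R/2}\norm{A}.
\]
\end{lemma}

\begin{proof}
Put $E_\Omega=H(I-\Omega\Omega^T)H$. For fixed $z$, stack the real and imaginary parts of $H(z)/20$ and $H(z)^T/20$ into a matrix $Q$. Then $E_\Omega(z)$ is a fixed linear combination of four blocks of $Q(I-\Omega\Omega^T)Q^T$. Fact~\ref{fact:cov} with $u=Ry$ shows that, for $C_0$ large enough,
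\[
 \Pr\big(|E_\Omega(z)|_\infty>y/20\big)\le2e^{-Ry}\qquad(y\ge1).
\]
Let $S_\Omega(z)=18|E_\Omega(z)|_\infty$ if $|E_\Omega(z)|_\infty>1/20$, and $S_\Omega(z)=0$ otherwise. Integrating the tail bound gives $\EE\,S_\Omega(z)^2\le10e^{-R}$.

Let $S$ be the diagonal matrix function whose entries are the $S_\Omega$, one for each of the $2^{ms}$ sign matrices. Then $\log\det(I+SS^*)\le R'$ with $R'=10e^{-R}2^{ms}$. Apply Lemma~\ref{lem:filter} to $S$ and $R'$, and let $h_\Omega\in H^\infty$ be the diagonal entries of the resulting function. On $\TT$ they satisfy
\[
 |h_\Omega|\le9,\qquad|1-h_\Omega|\,S_\Omega\le9,\qquad\EE|h_\Omega|^2\le81R'/2^{ms}=810e^{-R}.
\]
Drop the subscripts. We have $|(1-h)E|_\infty\le1/2$ on $\TT$: use the first inequality where $|E|_\infty\le1/20$, and the second elsewhere. Hence $I-(1-h)E$ has an inverse in $H^\infty$ of norm at most $2$. Moreover,
\[
 \big(I-(1-h)E\big)A=hA+(1-h)(I+H)(I-H)A+(1-h)H\Omega\cdot\Omega^THA .
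\]
Take $X=(1-h)(I-(1-h)E)^{-1}H\Omega$. Since $|\Omega|_\infty\le\sqrt m$, we have $\norm{X}_\infty\le200\sqrt m$. Also
\[
 \norm{A-X\Omega^THA}\le2\norm{hA}+220\norm{(I-H)A},
\]
and $\EE\norm{hA}^2\le810e^{-R}\norm{A}^2$.
\end{proof}

\subsection{Reduction to Finite Convex Problems}

The functions above are needed only to bound the optimal values of two convex problems, and they are never computed. Let $\rho=e^{-1/D}$, and write $F_\rho(z)=F(\rho z)$ for the dilation of $F$ by $\rho$, and similarly for powers of $\rho$. Let $L$ be the least integer with $De^{-L/D}\le2^{-q}/(2000m)$, so that $L=O(D(q+\log(mD)))$. With $R=4qr$, the first problem is
\begin{equation}\label{eq:sdp}
 \min\ \norm{(I-H)A_\rho}\quad\text{subject to}\quad\deg H\le L,\quad\nu_R(H)\le10\ \text{ on }\TT .
\end{equation}
This is a semidefinite program. Indeed, $|M|_\infty\le b$ is equivalent to $\left(\begin{smallmatrix}bI&M\\M^*&bI\end{smallmatrix}\right)\succeq0$, and the Frobenius norm of $H$ is the spectral norm of its vectorization. A Laurent matrix polynomial is positive semidefinite on $\TT$ exactly when its coefficients are the block diagonal sums of a positive semidefinite matrix, by the Fej\'er--Riesz theorem \citep{RR85}.

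Given a solution $H$, draw a random sign matrix $\Omega$ with $s=\lceil C_0R\rceil$ columns and put $W=(\Omega^THA_\rho)_\rho$. The second problem is the linear least squares problem
\begin{equation}\label{eq:ls}
 \min\ \norm{A_{\rho^2}-XW}\quad\text{subject to}\quad X\in\CC[z]^{m\times s},\quad\deg X\le L .
\end{equation}

\begin{lemma}\label{lem:onesided}
A solution of \eqref{eq:ls} satisfies $\EE\norm{A_{\rho^2}-XW}\le C\tau_r(A)+C2^{-q}\norm{A}$.
\end{lemma}

\begin{proof}
On $H^\infty$, dilation by $\rho$ respects products and is convolution with a Poisson kernel. It therefore increases neither $\norm{\cdot}$ nor the supremum of any matrix norm. If some norm of $F$ is at most $b$ on $\TT$, then the same holds for each coefficient. Truncating $F_\rho$ at degree $L$ then changes its values, in that norm, by at most
\[
 b\rho^{L+1}/(1-\rho)\le bDe^{-L/D}\le b\,2^{-q}/(2000m).
\]
Dilating and truncating the function of Corollary~\ref{cor:filter} thus gives a feasible point of \eqref{eq:sdp} with value at most $18\tau_r(A)+19\cdot2^{-q}\norm{A}$. Now apply Lemma~\ref{lem:sketch} to $A_\rho$ and the solution $H$ of \eqref{eq:sdp}, noting that $e^{-R/2}\le2^{-q}$. Dilating and truncating $X_\Omega$ gives a feasible point of \eqref{eq:ls}. Since $\norm{W}\le10\sqrt m\,\norm{A}$, the truncation adds at most $2^{-q}\norm{A}$ to its value.
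\end{proof}

\section{A Global Algorithm for Lower Rank Approximation}\label{sec:algorithm}

\subsection{Truncation with Controlled Rank}

The negative frequency part of a low rank function can have large rank. The next lemma shows that this is avoided if the coefficients in $[0,d]$ may be chosen freely.

\begin{lemma}\label{lem:trunc}
Let $U$ and $V$ be Laurent matrix polynomials with inner dimension $s$, whose frequencies are at least $-3D$ and $-D$ respectively. With one spectral factorization we can compute $T$, with frequencies in $[-4D,d]$, which agrees with $UV$ at all negative frequencies and satisfies
\[
 \rank T\le9s,\qquad\norm{T}\le13\norm{UV}.
\]
\end{lemma}

\begin{proof}
Assume $UV\ne0$. Let $\ell=\lceil D/2\rceil$ and $\eta=\norm{UV}/\norm{V}$. Factor $U^*U+\eta^2I=K^*K$ on $\TT$ by Fact~\ref{fact:spectral}, and put
\[
 \Theta=z^{6\ell}UK^{-1},\qquad Y=z^{2\ell}KV .
\]
Both lie in $H^\infty$, and $\Theta Y=z^{8\ell}UV$, $\norm{\Theta}_\infty\le1$ and $\norm{Y}=\sqrt2\,\norm{UV}$.

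For $a=0,\ldots,8$, obtain $\Theta^{(a)}$ by multiplying the $l$th coefficient of $\Theta$ by $\max(0,1-|l/\ell-a|)$. This is convolution with a modulated Fej\'er kernel, so $\norm{\Theta^{(a)}}_\infty\le1$. The frequencies of $\Theta^{(a)}$ lie strictly between $(a-1)\ell$ and $(a+1)\ell$, and $\sum_a\Theta^{(a)}\equiv\Theta\bmod z^{8\ell}$. Let $Y^{(a)}$ be the remainder of $Y$ modulo $z^{(9-a)\ell}$, and set
\[
 T=z^{-8\ell}\sum_{a=0}^8\Theta^{(a)}Y^{(a)} .
\]
Each $\Theta^{(a)}(Y-Y^{(a)})$ is divisible by $z^{8\ell}$, so $T$ agrees with $UV$ at negative frequencies. Each $\Theta^{(a)}Y^{(a)}$ has degree at most $10\ell-2$, so the frequencies of $T$ are at most $2\ell-2\le d$. Each of the nine terms has rank at most $s$ and norm at most $\sqrt2\,\norm{UV}$. Only the first $9\ell$ coefficients of $\Theta$ are used, and these are found by power series inversion.
\end{proof}

\subsection{Description of Algorithm}

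The \emph{reversal} of $F$ is $z^dF(1/z)$. Reversal preserves $\Pd$, norms, ranks and $\tau_r$, and it exchanges the frequencies below $0$ with those above $d$. The reversal of the product in Lemma~\ref{lem:laurent} is $z^dU(1/z)\cdot V(1/z)$, whose factors again have frequencies at least $-3D$ and $-D$.

\begin{algorithm}[!h]
\caption{\texttt{Degree Preserving Approximation}}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\Pd$, an integer $r\ge1$ and an even integer $q\ge2$.
\Ensure $B\in\Pd$ of rank $O(qr)$.
\State Compute $B^0=UV$ as in Lemma~\ref{lem:laurent}.
\State Solve \eqref{eq:sdp} and \eqref{eq:ls} to obtain $X$ and $W$.
\State Apply Lemma~\ref{lem:trunc} to
$XW-B^0_{\rho^2}=\begin{pmatrix}X&-U_{\rho^2}\end{pmatrix}\begin{pmatrix}W\\V_{\rho^2}\end{pmatrix}$,
obtaining $T$. Put $T^+(z)=T(z/\rho^2)$.
\State Repeat steps 2 and 3 for the reversals of $A$ and $B^0$. Let $T^-$ be the reversal of the result.
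\State Return $B=B^0+T^++T^-$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:const}
Given $k\ge1$, there is an even $q=2k+O(1)$ for which Algorithm~\ref{alg:main} returns $B\in\Pd$ with $\rank B\le Ckr$ and
\[
 \EE\norm{A-B}\le C\tau_r(A)+2^{-k}\norm{A}.
\]
\end{theorem}

\begin{proof}
Since $XW$ has no negative frequencies, $T^+$ agrees with $-B^0$ at negative frequencies. It has no frequencies above $d$. In the same way $T^-$ agrees with $-B^0$ above $d$ and has no negative frequencies. Hence $B\in\Pd$. Each of its three summands has rank $O(qr)$.

The frequencies of $A-B^0$ are at least $-4D$, so dilation by $\rho^2$ multiplies its norm by at most $e^8$. The frequencies of $T$ are at most $d$, so dilation by $\rho^{-2}$ multiplies its norm by at most $e^2$. Therefore
\[
 \norm{T^+}\le13e^2\big(\norm{A_{\rho^2}-XW}+e^8\norm{A-B^0}\big),
\]
and the corresponding bound holds for $T^-$. Lemmas~\ref{lem:laurent} and~\ref{lem:onesided} give $\EE\norm{A-B}\le C\tau_r(A)+C2^{-q/2}\norm{A}$. Choose $q$ with $C2^{-q/2}\le2^{-k}$.
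\end{proof}

\subsection{Post-Refinement}

It remains to reduce the constant factor to $1+\varepsilon$. The interpolant in \eqref{eq:interp} has the right error but too large a rank. We show that it can be compressed with small relative error, which is enough once it is applied to a small residual.

\begin{lemma}\label{lem:tail}
If $Y\in\Pd$ has rank at most $s$ at $D$ equally spaced points of $\TT$, then $\tau_t(Y)\le C(s/t)^{2/5}\norm{Y}$ for every integer $t\ge1$.
\end{lemma}

\begin{proof}
Let $p=10/9$, so that $1/p-1/2=2/5$. At each of the points $z_j$, H\"older's inequality gives $|Y(z_j)|_p\le s^{2/5}|Y(z_j)|$. Let $v$ be the de la Vall\'ee Poussin kernel whose coefficients equal $1$ on $[-D,D]$ and decrease linearly to $0$ at $\pm2D$. It satisfies $|v(e^{i\theta})|\le CD\min(1,(D\theta)^{-2})$ for $|\theta|\le\pi$. By Lemma~\ref{lem:schur}, the function $F=\frac1D\sum_jv(z/z_j)Y(z_j)$ satisfies
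\[
 \Big(\int|F|_p^2\Big)^{1/2}\le Cs^{2/5}\norm{Y}.
\]
The coefficients of $F$ in $[0,d]$ are those of $Y$, so $Y=z^DP_-(z^{-D}F)-P_-F$. By Fact~\ref{fact:riesz} the same bound holds with $Y$ in place of $F$. Finally, every matrix $M$ has $\sigma_t\le t^{-1/p}|M|_p$, and hence
\[
 |M-[M]_t|^2\le\sigma_t^{2-p}\,|M|_p^p\le t^{-4/5}|M|_p^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B'$ be given by Theorem~\ref{thm:const}, and put $A'=A-B'$. By \eqref{eq:shift} there is a fixed integer $s\le Ckr$ with $\tau_s(A')\le\tau_r(A)$. Let $Y$ interpolate $[A'(z_j)]_s$ at $D$ new random nodes. By \eqref{eq:interp},
\[
 \EE\norm{A'-Y}\le\tau_r(A),\qquad\norm{Y}\le\norm{A'} .
\]
Let $0<\eta\le1/2$. Apply Theorem~\ref{thm:const} to $Y$, with $t=\lceil s\eta^{-5/2}\rceil$ in place of $r$ and $\lceil\log_2(1/\eta)\rceil$ in place of $k$. Call the result $B''$. By Lemma~\ref{lem:tail}, the expectation of $\norm{Y-B''}$ given $Y$ is at most $C\eta\norm{Y}$. Hence $B=B'+B''$ satisfies
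\[
 \EE\norm{A-B}\le\tau_r(A)+C\eta\,\EE\norm{A'}\le(1+C\eta)\tau_r(A)+C\eta\,2^{-k}\norm{A}.
\]
Take $\eta$ to be a small absolute multiple of $\varepsilon$. This gives the error bound, and
\[
 \rank B\le Ckr\,\varepsilon^{-5/2}\log(2/\varepsilon)\le C\varepsilon^{-3}kr .
\]
If $A$ is real, replace each coefficient of $B$ by its real part. This at most doubles the rank and does not increase the error. The computation consists of one interpolation and two calls of Algorithm~\ref{alg:main}, which gives the stated cost.
\end{proof}

\subsection{A Variant of Nearly Linear Cost}

If a larger rank and a constant factor are acceptable, then SVDs and fast Fourier transforms suffice. The idea is to split $A$ into frequency bands so narrow that Lemma~\ref{lem:laurent} never leaves $[0,d]$. Here the error is compared with $\dist_r(A)$.

\begin{theorem}\label{thm:fast}
Let $A\in\Pd$ with $d\ge3$, let $r,k\ge1$ be integers, and put $\kappa=k+\log\log d$. A randomized algorithm computes $B\in\Pd$, as a product of two Laurent matrix polynomials with inner dimension $O(r\kappa^2\log d)$, such that
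\[
 \EE\norm{A-B}\le C\dist_r(A)+2^{-k}\norm{A}.
\]
It uses $O(d)$ SVDs of $m\times n$ matrices and $O\big((mn+(m+n)r\kappa^2)\,d\log d\big)$ further operations.
\end{theorem}

\begin{proof}
For $d\le200$ use \eqref{eq:interp}. Otherwise let $q\ge2$ be even, let $\gamma=1/100$, and let $\xi$ be a sum of $q$ independent variables uniform on $[-\gamma/q,\gamma/q]$. Define $\omega(x)=\Pr(|x-\xi|\le1)$. On $x\ge0$ this function is non-increasing, equals $1$ for $x\le1-\gamma$, and vanishes for $x\ge1+\gamma$. Also $\omega(x)+\omega(2-x)=1$ on $[0,2]$. For $a>0$, let $\Pi_a$ multiply the $l$th coefficient of a polynomial by $\omega(l/a)$.

We first show that $\Pi_a$ nearly preserves low rank. The function $e^{qx}\omega(x)$ is a convolution of $q+1$ exponentially weighted indicators. Its Fourier transform at $y$ therefore has modulus at most $2e^q\big(e^\gamma q/(\gamma|y|)\big)^q$. So its periodization with period $4$ is uniformly within $Cq2^{-q}$ of a trigonometric sum with $Cq$ terms. On $x\ge0$, the periodization multiplied by $e^{-qx}$ is $\sum_{j\ge0}e^{-4jq}\omega(x-4j)$, which is within $e^{-4q}$ of $\omega(x)$. Thus on $x\ge0$ the function $\omega$ is uniformly within $C2^{-q/2}$ of a linear combination of $Cq$ exponentials. Multiplying coefficients by an exponential sequence rescales $z$, and so preserves rank. Consequently, if $F\in\Pd$ has rank at most $r$, then $\Pi_aF$ is within $C2^{-q/2}\norm{F}$ of a polynomial of rank at most $Cqr$.

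Let $a_j=(d/2)(1+\gamma)^{-j}$, and let $J=O(\log d)$ be the first index with $a_J\le100$. Put $\Gamma_j=\Pi_{a_j}-\Pi_{a_{j+1}}$ for $j<J$, and $\Gamma_J=\Pi_{a_J}$. These are non-negative multipliers with sum $\Pi_{d/2}$. Write $A=F+\Delta$ with $\rank F\le r$ and $\norm{\Delta}=\dist_r(A)$, so that $\norm{F}\le2\norm{A}$. For an integer $r'=O(qr)$ we have
\[
 \tau_{r'}(\Gamma_jA)\le\norm{\Gamma_j\Delta}+C2^{-q/2}\norm{A},\qquad\sum_j\norm{\Gamma_j\Delta}^2\le\dist_r(A)^2 .
\]

For $j<J$, the frequencies of $\Gamma_jA$ lie in $[0.98a_j,1.01a_j]$. Divide by $z^{\lceil0.98a_j\rceil}$, apply Lemma~\ref{lem:laurent} with $\lfloor0.04a_j\rfloor$ and $r'$ in place of $D$ and $r$, and multiply back. The result $B^{(j)}$ has frequencies in $[0.8a_j,1.2a_j]\subset[0,d]$. The last piece $\Gamma_JA$ has degree at most $101$, and we obtain $B^{(J)}$ from \eqref{eq:interp} with that degree bound. Any frequency lies in the ranges of a bounded number of the pieces. Hence
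\[
 \EE\Big\|\Pi_{d/2}A-\sum_jB^{(j)}\Big\|^2\le C\dist_r(A)^2+C2^{-q}\log d\cdot\norm{A}^2 .
\]
The operator $I-\Pi_{d/2}$ is $\Pi_{d/2}$ conjugated by reversal, so the remainder of $A$ is treated in the same way. A suitable $q=O(\kappa)$ gives the error bound.

There are $O(\log d)$ pieces, each with inner dimension $O(q^2r)$, and their lengths sum to $O(d)$. The values at the nodes and the coefficients of the factors are found by fast Fourier transforms. Each of the $O(d)$ values needed of the spline $\omega$ costs $O(q^2)$ operations. This gives the stated cost.
\end{proof}

\section{Sharpness and Consequences}\label{sec:sharp}

\subsection{The Logarithm is Necessary}

A matrix polynomial can be close to low rank on the circle and far from it at the origin. This already accounts for the factor $k$ in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
For all integers $r,k\ge1$ and every $c\ge1$, there is a real $2kr\times2kr$ matrix polynomial $A$ of degree $2k-1$ such that every matrix polynomial $B$ of rank at most $kr$, whatever its degree, satisfies
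\[
 \norm{A-B}>c\,\tau_r(A)+\tfrac12(4c)^{-2k}\norm{A}.
\]
\end{theorem}

\begin{proof}
Let $J$ be the nilpotent Jordan block of order $2k$, let $\mu=4c$, and take
\[
 A(z)=I_r\otimes(I-\mu zJ)^{-1}=I_r\otimes\sum_{l<2k}\mu^lz^lJ^l .
\]
For $z\in\TT$, all but one of the singular values of $I-\mu zJ$ are at least $\mu-1\ge3c$. So all but $r$ of the singular values of $A(z)$ are at most $1/(3c)$. Therefore
\[
 c\,\tau_r(A)\le\tfrac13\sqrt{2kr}<\tfrac12\sqrt{kr},\qquad
 \norm{A}^2\le\frac{2kr\,\mu^{4k}}{\mu^2-1}\le kr\,\mu^{4k}.
\]
On the other hand $A(0)$ is the identity of order $2kr$, while $B(0)$ has rank at most $kr$. Hence $\norm{A-B}\ge|I-B(0)|\ge\sqrt{kr}$.
\end{proof}

For fixed $c$ and small $\delta$, a rank that guarantees the error $c\,\tau_r(A)+\delta\norm{A}$ for all $A$ must therefore exceed
\[
 r\,\Big\lfloor\frac{\log(1/(2\delta))}{2\log(4c)}\Big\rfloor .
\]
For $\delta=0$, no rank depending only on $r$ and $c$ is enough.

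\subsection{Numerical Rank and Rates of Approximation}

For $A\ne0$ and a tolerance $0<\eta<1$, let $\rank_\eta(A)$ be the least $r$ with $\dist_r(A)\le\eta\norm{A}$. Let $t_\eta(A)$ be the least $r$ with $\tau_r(A)\le\eta\norm{A}$. The first is the numerical rank, and the second is read off from singular values.

\begin{corollary}
For $0<\eta\le1/2$ and every non-zero $A\in\Pd$,
\[
 t_\eta(A)\le\rank_\eta(A)\le C\log(1/\eta)\;t_{\eta/2}(A).
\]
\end{corollary}

\begin{proof}
The first inequality follows from $\tau_r\le\dist_r$. For the second, apply Theorem~\ref{thm:main} with $r=t_{\eta/2}(A)$, $\varepsilon=1/2$ and $k=\lceil\log_2(4/\eta)\rceil$.
\end{proof}

For power law bounds, both the increase in rank and the additive term can be absorbed into a constant.

\begin{corollary}
For every $\alpha>0$ there is a constant $C_\alpha$, independent of $m$, $n$ and $d$, such that every $A\in\Pd$ satisfies
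\[
 \sup_{r\ge0}(r+1)^\alpha\tau_r(A)\le\sup_{r\ge0}(r+1)^\alpha\dist_r(A)\le C_\alpha\sup_{r\ge0}(r+1)^\alpha\tau_r(A).
\]
\end{corollary}

\begin{proof}
Only the second inequality needs proof. Let $\beta$ be the supremum on the left, and let $C_1$ be an integer value of the constant in Theorem~\ref{thm:main}. Choose $k$, depending only on $\alpha$, so that $b=2C_1k+1$ satisfies $2^{-k}b^\alpha\le1/2$. We construct $B^{(j)}\in\Pd$ with
\[
 \rank B^{(j)}<b^j,\qquad\norm{A-B^{(j)}}\le4\beta\,b^{(1-j)\alpha}.
\]
Take $B^{(0)}=0$, noting that $\norm{A}=\tau_0(A)\le\beta$. Given $B^{(j)}$, inequality \eqref{eq:shift} shows that $\tau_{2b^j}(A-B^{(j)})\le\beta b^{-j\alpha}$. Apply Theorem~\ref{thm:main} to $A-B^{(j)}$ with $r=2b^j$ and $\varepsilon=1$, and add the result to $B^{(j)}$. The sum $B^{(j+1)}$ has rank less than $b^{j+1}$ and error at most
\[
 2\beta b^{-j\alpha}+2^{-k}\cdot4\beta b^{(1-j)\alpha}\le4\beta b^{-j\alpha},
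\]
as required. If $b^j\le r+1<b^{j+1}$, then $\dist_r(A)\le\norm{A-B^{(j)}}\le4b^{2\alpha}\beta(r+1)^{-\alpha}$.
\end{proof}

\section{Conclusions and Future Work}

The singular values of a matrix polynomial on the unit circle control its lower rank approximations of the same degree. To match their rank $r$ bound within a fixed factor greater than one, up to an additive error $\delta\norm{A}$, rank of order $r\log(1/\delta)$ is always sufficient and is necessary in the worst case. The approximation can be computed without an initial guess.

Theorem~\ref{thm:lower} limits bounds in terms of $\tau_r$. It does not exclude an efficient algorithm with rank $O(r)$ and error $O(\dist_r(A))$, and we do not know whether one exists. Our constants are large, and the dependence on $\varepsilon$ has not been optimized. Entrywise degree bounds and affine structures, which the local method of \citet{GHL17} can accommodate, remain to be treated.

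\end{document}
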